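# Which Domain Does the Independent Prior Predict For?

Claude

*Autonomous unpublished manuscript*

## Abstract

A common defense against spurious correlation is to learn a semantic factor $s$ and a variation factor $v$, and then to predict as if the two were independent. Semantic identification, however, determines $v$ only up to a transformation that may depend on $s$, and independence is not preserved by such transformations. We ask which test domains can play the role of the independent one, and give a complete answer for regular real-analytic priors. For scalar $v$, the answer is a calibration identity. For $v$ of dimension two or more, the identity disappears and only an inequality at infinity remains. In particular, a model that fits the data and identifies $s$ exactly can remove, reverse or strengthen a Gaussian correlation by making its factors independent. We also prove that any finitely many analytic domains with a common semantic marginal differ only in their $s$-$v$ correlation, for one suitable smooth choice of $v$. The worst case over choices of $v$ with bounded mutual information is exactly a distributionally robust risk. The proofs rest on a new exact averaging theorem for smooth families of volume-preserving diffeomorphisms.

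## 1 Introduction

Predictors often fail out of distribution because they use a correlation between the cause of the label, such as an object's shape, and an irrelevant factor, such as its background. Liu et al. [1] describe this situation by the Causal Semantic Generative model (CSG). A semantic factor $s$ and a variation factor $v$ generate the input, $s$ alone generates the label, and domains differ in the prior $p(s,v)$. They give conditions under which $s$ is identified from one domain. Their method CSG-ind then predicts with the prior $p(s)p(v)$, intended as a neutral guess about the test domain.

The identification guarantee allows the learned $v$ to be any invertible, $s$-dependent transformation of the true $v$. This freedom has no effect on the training fit, but it changes what independence means. Each identified model therefore predicts for its own "independent" domain. Some ambiguity is easy to see, since one can always choose a $v$ that is already independent of $s$. What is not clear is how much the word "independent" still constrains the domain.

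In this work, we determine that constraint. Our contributions are as follows.

- We characterize the domains for which an exactly identified CSG-ind can predict. When $\dim v\ge2$, an explicit condition at infinity is sufficient for smooth priors, and is necessary and sufficient for analytic ones. The realization is exact and smooth, and works for any finite number of training domains at once. For Gaussian priors the condition reduces to two matrix comparisons.
- We show that, when $\dim v\ge2$, every finite family of analytic priors with a common semantic marginal is a pure correlation shift in suitable coordinates. We also identify the version of decorrelation that does not depend on the coordinates.

## 2 Related Work

**Prediction under an independent prior.** Puli et al. [2] and Makar et al. [3] make an observed nuisance variable independent of the label. Our question arises when the nuisance is learned, as in CSG-ind [1] or latent feature swapping [4]. Bach et al. [5] audit a related practical failure, in which matching the marginal of a style code does not justify factorized sampling.

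**Non-identifiability.** The Darmois construction and measure-preserving transformations are the standard sources of latent ambiguity [6, 7]. Szabó et al. [8] describe the ambiguity of a code whose meaning depends on the other factor. Nasr-Esfahany and Kıcıman [9] show that counterfactuals are identifiable for monotone mechanisms with scalar noise, but not in general for multivariate noise. Further structural assumptions can identify style [10]. The negative results exhibit different models with the same observed law. We prescribe in addition the law obtained *after decorrelation*, and determine when this is possible.

**Averaging by diffeomorphisms.** Our problem is a smooth relative of Lyapunov's convexity theorem, which balances finitely many measures by measurable partitions [11]. The closest results come from symplectic geometry. On a closed manifold, Polterovich [12, Property 2.1.A and §1.7.C] makes the time average of a zero-mean function arbitrarily small along a smooth loop of Hamiltonian or volume-preserving maps. Buhovsky and Stokić [13] write every smooth zero-mean function on a closed symplectic manifold exactly as a finite sum of Hamiltonian pullbacks of a given nonzero one.

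We need exact cancellation along a family without jumps, for a vector-valued function that varies with the parameter, on a noncompact space. In this setting zero mean is no longer sufficient. To our knowledge, Theorem 7 and its condition at infinity are new. Its approximation step follows known ideas: permutations of small cubes [12, 14], smoothing within the convex hull of an orbit [13, 15], and rapid switching [12].

## 3 The Decorrelated Domain of a CSG

A CSG consists of a prior $p(s,v)$ on $\mathcal S\times\mathcal V=\mathbb R^m\times\mathbb R^n$, with $m,n\ge1$, and two mechanisms $p(x|s,v)$ and $p(y|s)$ shared by all domains. We write $\pi$ for the semantic marginal of the prior.

A learned CSG is *semantic-identified* [1] if it is the image of the true one under a homeomorphism $(s,v)\mapsto(\phi(s),\psi_s(v))$. The map $\phi$ is then a homeomorphism [1, Appx. A.1]. It commutes with taking the product of marginals, so we may take it to be the identity.

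**Definition (decorrelation).** A *gauge* is a homeomorphism $\Phi(s,v)=(s,\psi_s(v))$ of $\mathcal S\times\mathcal V$. It is *smooth* if it is a $C^\infty$ diffeomorphism. Let $\nu$ be the $v$-marginal of $\Phi_\#p$. The *decorrelation* of $p$ in the gauge $\Phi$ is
$$\mathcal D_\Phi p:=\Phi^{-1}_\#[\pi\otimes\nu].$$

Every gauge gives a semantic-identified model, with prior $\Phi_\#p$ and mechanisms $p(x|\Phi^{-1}(s,v))$ and $p(y|s)$. This model fits the training distribution exactly. CSG-ind replaces its prior by $\pi\otimes\nu$. By a change of variables, the resulting law of $(x,y)$ is the one generated by the true mechanisms under $\mathcal D_\Phi p$. Hence **CSG-ind with exact inference is the Bayes predictor for the domain $\mathcal D_\Phi p$.**

The identity gauge gives the intended prior $p(s)p(v)$. A gauge that makes the factors independent gives $p$ itself. We want the whole range of $\Phi\mapsto\mathcal D_\Phi p$.

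## 4 Method

Since the data do not select a gauge, one can guard against all gauges in which the spurious dependence is moderate. The mutual information between the two factors under $\Phi_\#p$ is
$$I_\Phi=\mathrm{KL}(\Phi_\#p\,\|\,\pi\otimes\nu)=\mathrm{KL}(p\,\|\,\mathcal D_\Phi p).\tag{1}$$

For a predictor with bounded loss, let $\ell(s,v)$ be its expected loss given $(s,v)$. Theorem 4 below implies, for $n\ge2$, regular $p$ and $\varepsilon>0$, that
$$\sup_{\Phi\text{ smooth}:\ I_\Phi\le\varepsilon}\mathbb E_{\mathcal D_\Phi p}[\ell]\;=\;\sup_{q:\ q(s)=\pi(s),\ \mathrm{KL}(p\|q)\le\varepsilon}\mathbb E_q[\ell],\tag{2}$$
where $q$ ranges over densities.

The right side maximizes a linear functional over a convex set, of a kind familiar in distributionally robust optimization [16]. It has the same value in every smooth gauge. Minimizing it over predictors therefore requires only that $s$ be identified.

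## 5 Theory

We work with population distributions. All proofs are in Appx. A.

**Assumption.** A *prior* is a smooth positive density on $\mathcal S\times\mathcal V$. All priors have the same smooth positive semantic marginal $\pi$.

Decorrelation never changes the semantic marginal, so a common marginal is necessary for our question. We call a prior $q$ *regular* if some smooth gauge maps it to $\pi\otimes\mathcal N(0,I_n)$. This says that $q(v|s)$ is a smooth conditional normalizing flow. By the Knothe–Rosenblatt construction, every positive Schwartz density is regular.

### 5.1 Characterization Theory

The scalar case is elementary and serves as a comparison.

**Proposition 1 (scalar variation factor).** Let $n=1$, and let $q$ be regular with conditional distribution function $F_q(v|s)$. Then $q$ is a decorrelation of $p$ if and only if $F_q(v|s)$ is uniformly distributed when $(s,v)\sim p$. The gauge is then unique up to a homeomorphism of $\mathcal V$.

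This condition is probabilistic calibration of the forecast $q(v|s)$ [17]. It imposes one equation for every quantile level. Our main result shows that these equations have no counterpart in higher dimension.

**Theorem 2 (decorrelated domains).** Let $n\ge2$, let $p_1,\dots,p_K$ be priors, and let $q$ be a regular prior. Put $\mathcal H=\operatorname{span}\{p_e/q-1:1\le e\le K\}$, and consider the condition
$$\int\pi(s)\sup_{v:\,(s,v)\notin C}h(s,v)\,ds>0\qquad\text{for all }h\in\mathcal H\setminus\{0\}\text{ and all compact }C.\tag{T}$$

**(i)** If (T) holds, there is one smooth gauge $\Phi$ with $\mathcal D_\Phi p_e=q$ for all $e$. It can be chosen so that every $\Phi_\#p_e$ has $v$-marginal $\mathcal N(0,I_n)$.

**(ii)** If some gauge, smooth or not, has $\mathcal D_\Phi p_e=q$ for all $e$, then (T) holds with $\ge$ in place of $>$. If in addition every $p_e/q$ is real-analytic in $v$, then (T) holds as stated.

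**Remarks.** **(1) (Condition and intuition.)** For one training prior $p\ne q$, condition (T) reads
$$\int\pi(s)\inf_{v:\,(s,v)\notin C}\frac pq\,ds\;<\;1\;<\;\int\pi(s)\sup_{v:\,(s,v)\notin C}\frac pq\,ds\qquad\text{for all compact }C.\tag{3}$$
Each value of the learned $v$ traces a graph over $\mathcal S$, along which $p/q$ must average to one. The graphs of large values avoid $C$, which explains the necessity. The substance of the theorem is that nothing else is needed. For example, (3) holds whenever $\liminf_{v\to\infty}p/q<1<\limsup_{v\to\infty}p/q$ for almost every $s$.

**(2) (Overlap.)** The density ratio between the learned prior and the product of its marginals is $(p/q)\circ\Phi^{-1}$. It has the same bounds as $p/q$. The ambiguity therefore persists when all combinations of the learned factors are well covered by training data.

**(3) (Calibration.)** Under (3), the incorrect conditional model $q(v|s)$ has a flow representation whose residuals are exactly standard Gaussian under the data law $p$.

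### 5.2 Correlation Shift Theory

One might hope to select a gauge by collecting several domains and requiring that only the correlation change between them. This requirement can be met even when the true shift is of a different kind.

**Theorem 3 (correlation shift).** Let $n\ge2$, and let $p_1,\dots,p_K$ be real-analytic priors. There is a smooth gauge $\Phi$ such that every $\Phi_\#p_e$ has marginals $\pi$ and $\mathcal N(0,I_n)$.

No tail condition is needed here. Arbitrary analytic changes in the location, scale or shape of $p(v|s)$ become changes of coupling between two fixed marginals. The statement fails for $n=1$, since monotone maps cannot remove strict stochastic dominance between $p_1(\cdot|s)$ and $p_2(\cdot|s)$.

### 5.3 Robustness Theory

**Theorem 4 (closure of the decorrelations).** Let $n\ge2$ and let $p$ be regular.

**(i)** For $\varepsilon\in(0,\infty]$, the total-variation closure of $\{\mathcal D_\Phi p:\Phi\text{ smooth},\ I_\Phi\le\varepsilon\}$ is the set of all densities $q$ with semantic marginal $\pi$ and $\mathrm{KL}(p\|q)\le\varepsilon$.

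**(ii)** Every density with semantic marginal $\pi$ is a total-variation limit of decorrelations by smooth gauges that equal the identity outside a compact set.

Part (i) gives (2). Part (ii) matters because Liu et al. assume bounded derivatives of the decoder and of the log-prior. The exact gauges of Theorem 2 need not preserve such boundedness, but the gauges in (ii) do. Without numerical values for the bounds, these assumptions do not shrink the closure.

## 6 Examples

**Gaussian priors.** The criteria can be evaluated in closed form. Here $\prec$ denotes the strict positive-definite order.

**Corollary 5.** Let $\pi=\mathcal N(0,I_m)$, $p(v|s)=\mathcal N(As,\Sigma)$, $q(v|s)=\mathcal N(A's,\Lambda)$ and $\Delta=A-A'$.

- For $n=1$, $q$ is a decorrelation of $p$ if and only if $\Lambda=\Sigma+\Delta\Delta^\top$.
- For $n\ge2$, $q$ is a decorrelation of $p$ if and only if neither $\Lambda\prec\Sigma$ nor $\Lambda\succ\Sigma+\Delta\Delta^\top$ holds.

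**One additional noise coordinate.** Let $s$ and $v_1$ be jointly Gaussian and standardized, with correlation $\rho$ under $p$ and $\rho'$ under $q$. If $v=v_1$, the corollary allows only $\rho'\in\{0,\rho\}$. Now append an independent standard Gaussian coordinate $v_2$. Then $\Lambda-\Sigma$ is singular, so *every* $\rho'\in(-1,1)$ is allowed.

Suppose that $(x_0,x_1,x_2)=(s,v_1,v_2)+\mathcal N(0,\sigma^2I)$ and $\mathbb E[y|s]=s$. For each $\rho'$, some exactly identified model has the CSG-ind predictor
$$\frac{(1+\sigma^2-\rho'^2)\,x_0+\sigma^2\rho'\,x_1}{(1+\sigma^2)^2-\rho'^2}.$$
The weight on the spurious input $x_1$ can have either sign, even when $\rho=0$.

**The boundary case.** The weak form of (T) is not sufficient.

**Example 6.** Let $q=\pi\otimes\mathcal N(0,I_n)$ and $p=q\,(1+a(s)b(v))$, with $a,b$ smooth and small. Let $a\ge0$ be positive exactly on the open unit ball. Let $b$ have Gaussian mean zero, vanish for $|v|\ge1$, and be positive for $1/2<|v|<1$. Then (3) holds with weak inequalities, but $q$ is not a decorrelation of $p$.

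## 7 Conclusion and Discussion

With two or more variation coordinates, semantic identification leaves the independent domain almost unrestricted. For regular analytic priors, the only restrictions are the semantic marginal and condition (T). This is consistent with the identification theorem and the experiments of Liu et al. It shows that a guarantee in favor of CSG-ind must use something that selects a gauge, such as the architecture or the jointly Gaussian latent prior of their implementation.

Two questions remain. For priors that are smooth but not analytic, we do not classify the cases of equality in (T). Our construction also gives no bound on the complexity of the gauge, and does not say which gauges training finds.

# Appendix

## A Proofs

We first state the averaging theorem and fix notation. Except in the scalar statements, $n\ge2$. Write $V=(-\frac12,\frac12)^n$ and $B_r=[-r,r]^n$.

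A *stirring* is a smooth diffeomorphism $T(s,w)=(s,T_s(w))$ of $\mathcal S\times V$ such that every $T_s$ preserves Lebesgue measure. To *apply* $T$ to a function $u$ means to replace $u$ by $u\circ T$. We write $u_s=u(s,\cdot)$, and $\nabla u_s$ for its Jacobian in $w$.

**Theorem 7 (exact averaging).** Let $u:\mathcal S\times V\to\mathbb R^K$ be smooth and integrable, with $\int_Vu_s=0$ for almost every $s$. Suppose that
$$\int\sup_{w:\,(s,w)\notin C}c\cdot u(s,w)\,ds>0\qquad\text{for all }c\ne0\text{ and all compact }C\subset\mathcal S\times V.\tag{4}$$
Then there is a stirring $T$ with $\int u(s,T_s(w))\,ds=0$ for almost every $w$.

The integrals in (4) and (T) are well defined in $(-\infty,\infty]$. Indeed, the supremum is lower semicontinuous, locally bounded below, and almost everywhere nonnegative outside the projection of $C$. All hypotheses of Theorem 7 are preserved by stirrings.

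For a connected open set $\Omega\subset V$, let $G(\Omega)$ be the group of finite products of time-one maps of divergence-free fields in $C_c^\infty(\Omega)$. Constant fields and trace-free linear fields are divergences of antisymmetric matrix fields. Cutting off these matrix fields gives two standard facts (see [18]):

- $G(\Omega)$ is transitive on tuples of distinct points of $\Omega$.
- For $w,w'\in\Omega$ and $L\in SL_n$, some $\phi\in G(\Omega)$ has $\phi(w)=w'$ and $\nabla\phi(w)=L$.

For $\phi\in G(\Omega)$, let $\phi^t$ be obtained by running each factor for time $t$. If $\beta\in C_c^\infty(\mathcal S;[0,1])$, then $T_s=\phi^{\beta(s)}$ is a compactly supported stirring. We say that it *inserts* $\phi$ on the set $\{\beta=1\}$.

Given radii $r_1<r_2<\cdots\to\frac12$, the associated *shells* are
$$\Omega_j=\operatorname{int}B_{r_{j+2}}\setminus B_{r_j}\quad(j\ge0),\qquad B_{r_0}:=\emptyset.$$
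They are connected and form a locally finite open cover of $V$. Shells of the same parity are disjoint.

### A.1 Approximate Mixing

A *kernel* on $\Omega$ is a nonnegative $\kappa\in C_c^\infty(\Omega\times\Omega)$ whose two marginals equal the same function $\chi\le1$. Put
$$P_\kappa f(w)=(1-\chi(w))f(w)+\int\kappa(w,w')f(w')\,dw'.$$

**Lemma 8.** Let $\Omega\Subset V$ be connected and open, let $E\subset\mathcal S$ be bounded and open, and let $(\kappa_s)_{s\in\mathcal S}$ be a smooth family of kernels on $\Omega$. For all $k$ and $\delta>0$, there is a stirring $T$, compactly supported in $E\times\Omega$, with
$$\Big\|\int_E\big(u_s\circ T_s-P_{\kappa_s}u_s\big)\,ds\Big\|_{C^k}<\delta.$$

*Proof.* In the first two steps, fix one kernel $\kappa$ and one smooth $f:V\to\mathbb R^K$. Choose a connected open $\Omega'\Subset\Omega$ containing $\operatorname{supp}\chi$.

**(1) Approximation in $L^1$.** Cover $\operatorname{supp}\chi$ by a face-connected family $Q_1,\dots,Q_N\subset\Omega'$ of cubes from a fine grid. The matrix with entries $|Q_i|^{-1}\int_{Q_i}P_\kappa1_{Q_j}$ is doubly stochastic. By Birkhoff's theorem it is a convex combination of permutation matrices, with weights $\alpha_\sigma$.

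For each permutation $\sigma$, some $\phi_\sigma\in G(\Omega')$ supported in $\bigcup_i Q_i$ maps all but an arbitrarily small part of each $Q_i$ into $Q_{\sigma(i)}$. It suffices to check this for the exchange of two adjacent cubes. Identify their union affinely with $[-1,1]^n$, with common face $w_1=0$. The function $H=(w_1^{2l}+w_2^{2l})^{1/l}$ is even and homogeneous of degree two. Its planar Hamiltonian orbits therefore have a common period, and the half-period map is $-\mathrm{id}$. Multiply the field by a cutoff that depends only on $(H,w_3,\dots,w_n)$ and is supported where $0<H<1$ and $|w_i|<1$. The field remains divergence-free. For large $l$ and a suitable cutoff, it performs the exchange outside an arbitrarily small set.

By uniform continuity, the error $e=\sum_\sigma\alpha_\sigma f\circ\phi_\sigma-P_\kappa f$ can thus be made arbitrarily small in $L^1$. It is supported in $\Omega'$.

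**(2) Approximation in $C^k$.** Cutting off constant fields gives maps $\theta_a\in G(\Omega)$, smooth in small $a\in\mathbb R^n$, with $\theta_0=\mathrm{id}$ and $\theta_a(w)=w+a$ on a fixed neighborhood of $\overline{\Omega'}$. For a mollifier $\eta$ with small support,
$$\int\sum_\sigma\alpha_\sigma\, f\circ\phi_\sigma\circ\theta_a\;\eta(a)\,da=\int(P_\kappa f)\circ\theta_a\;\eta(a)\,da+\int e(\cdot+a)\,\eta(a)\,da.$$
First choose $\eta$ so that the first term on the right is $C^k$-close to $P_\kappa f$. The second term has $C^k$ norm at most $C_\eta\|e\|_{L^1}$, and we make it small by step (1). Passing to Riemann sums, $P_\kappa f$ is a $C^k$ limit of finite convex combinations of functions $f\circ\phi$ with $\phi\in G(\Omega)$.

**(3) Switching in $s$.** Fix $\delta'>0$. For each $s_0\in\overline E$, choose a convex combination $\sum_i\alpha_iu_{s_0}\circ\phi_i$ within $\delta'$ of $P_{\kappa_{s_0}}u_{s_0}$ in $C^k(\overline\Omega)$. On some neighborhood of $s_0$, the functions $u_s\circ\phi_i$ and $P_{\kappa_s}u_s$ stay within $\delta'$ of their values at $s_0$. Take a finite subcover. Only finitely many maps $\phi$ now occur, so $u_s\circ\phi^t$ is bounded in $C^k(\overline\Omega)$, uniformly over $s\in\overline E$ and $t\in[0,1]$.

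Fill $E$, up to small measure, with finitely many disjoint boxes, each inside one of these neighborhoods. Divide each box into slabs of relative volumes $\alpha_i$. Insert $\phi_i$ on all but a small part of slab $i$, using a cutoff supported in that slab. The total error is at most $3\delta'|E|$ plus an arbitrarily small term. ∎

### A.2 Exact Correction

We say that $W\subset\mathcal S$ *controls* a point $w$ if the matrices $\{\nabla u_s(w):s\in W\}$ span $\mathbb R^{K\times n}$. If $W$ controls every point of a compact set, then so does some finite subset of $W$, and so does every small perturbation of that subset. Fix $k=n+2$.

**Lemma 9.** Let $\Omega\subset V$ be connected and open, let $L\subset\Omega$ be compact, and let an open set $W$ control every point of $\Omega$. There is $\delta>0$ with the following property. Every smooth $h:V\to\mathbb R^K$ supported in $L$, with $\int h=0$ and $\|h\|_{C^k}<\delta$, can be written as
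$$h=\int(u_s\circ T_s-u_s)\,ds$$
for a stirring $T$ compactly supported in $W\times\Omega$.

*Proof.* **(1) Reduction to a cube.** Cover $L$ by finitely many open cubes $Q_i\Subset\Omega$ with connected union. Use a partition of unity, and transfer the integrals of the pieces along a spanning tree by fixed bumps in the overlaps. This writes $h=\sum_i h_i$ with $h_i\in C_c^\infty(Q_i)$, $\int h_i=0$ and $\|h_i\|_{C^k}\le C\|h\|_{C^k}$.

The sets $\overline{Q_i}$ are controlled by pairwise disjoint finite subsets of $W$, hence by pairwise disjoint open subsets. The effects of stirrings over disjoint subsets of $\mathcal S$ add. So we may assume that $h\in C_c^\infty(Q)$ for one cube $Q$. Multiplying $u$ by a cutoff equal to one near $\overline Q$, we may also assume that $u_s\in C_c^\infty(\mathbb R^n)$.

Let $H^k$ be the Sobolev space on $\mathbb R^n$, and $H^k_Q$ its closed subspace of elements supported in $\overline Q$. We use two published results.

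- For $\vartheta\in C_c^\infty(Q)$ supported in a ball, with integral one, the Bogovskiĭ operator $\mathcal B$ preserves support in $\overline Q$ and satisfies $\operatorname{div}\mathcal Bz=z-\vartheta\int z$ for $z$ with such support. It is a pseudodifferential operator of class $S^{-1}_{1,0}$, locally in space [19, §3]. We multiply it on both sides by a cutoff equal to one near $\overline Q$. It then maps $H^j$ boundedly to $H^{j+1}$ for all $j$.
- For $k>n/2+1$ and every $r$, the map $(f,X)\mapsto f\circ(\mathrm{id}+X)$ is $C^r$ into $H^k$, for $f\in H^{k+r}$ and $X$ in a fixed small ball of $H^k$ [20, Thm. 1.1].

**(2) Volume-preserving maps.** We construct a chart as in the theory of Sobolev diffeomorphism groups [21]. Put $N(X)=\det(I+\nabla X)-1-\operatorname{div}X$. Since $H^{k-1}$ is an algebra, $X\mapsto X+\mathcal BN(X)$ is smooth on $H^k$, with derivative the identity at zero. Let $\mathcal E$ be its local inverse. The map preserves $H^k_Q$, so $\mathcal E$ does too near zero.

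Let $Z\in H^k_Q$ be small and divergence-free, and put $X=\mathcal E(Z)$. The function $N(X)$ is a sum of Jacobian minors of a compactly supported map, so $\int N(X)=0$. Taking the divergence of $X+\mathcal BN(X)=Z$ gives $\det(I+\nabla X)=1$. As $\|\nabla X\|_\infty<1$, the map $\mathrm{id}+X$ is a volume-preserving diffeomorphism supported in $\overline Q$.

**(3) The linear problem.** Choose $\beta\in C_c^\infty(W)$, $\beta\ge0$, such that $\{\beta>0\}$ controls $\overline Q$. For a matrix $\xi$ with columns $\xi^1,\dots,\xi^n\in\mathbb R^K$, put
$$A_s^{ij}(\xi)=\partial_iu_s\cdot\xi^j-\partial_ju_s\cdot\xi^i,\qquad (M\xi)^j=\int\beta(s)\sum_iA_s^{ij}(\xi)\,\partial_iu_s\,ds.$$
At each point $w$,
$$\langle M\xi,\xi\rangle=\tfrac12\int\beta(s)\sum_{i,j}A_s^{ij}(\xi)^2\,ds.$$
If this vanishes at some $w\in\overline Q$, control implies that $J^\top\xi$ is symmetric for every $J\in\mathbb R^{K\times n}$. Take $i\ne j$, and let $J$ have $i$-th column $\xi^j$ and all other columns zero. This gives $\xi^j=0$. Hence $M$ is invertible near $\overline Q$.

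Let $\zeta$ be a cutoff equal to one near $\overline Q$ and supported where $M$ is invertible. For $z\in H^k(\mathbb R^n;\mathbb R^K)$, apply $\mathcal B$ componentwise and define
$$\xi=\zeta M^{-1}\mathcal Bz,\qquad (R_sz)^i=\beta(s)\sum_j\partial_jA_s^{ij}(\xi).$$
The operators $R_s$ are bounded from $H^k$ to $H^k$, depend smoothly on $s$, and preserve support in $\overline Q$. Since $A_s$ is antisymmetric, $R_sz$ is divergence-free. For the same reason, for $z\in H^k_Q$,
$$\int\nabla u_s\,R_sz\,ds=\sum_j\partial_j(M\xi)^j=z-\vartheta\int z.\tag{5}$$

**(4) The nonlinear problem.** Put $X_s=\mathcal E(R_sz)$ and
$$F(z)=z+\int\big[u_s\circ(\mathrm{id}+X_s)-u_s-\nabla u_s\,R_sz\big]\,ds.$$
This map is smooth near zero in $H^k$, preserves $H^k_Q$, and has $F(0)=0$ and $F'(0)=I$. So $F(z)=h$ has a small solution $z\in H^k_Q$ when $h$ is small. With $T_s=\mathrm{id}+X_s$, equation (5) gives
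$$h=\int(u_s\circ T_s-u_s)\,ds+\vartheta\int z.$$
Integrate over $w$. Since $\int h=0$ and $T_s$ preserves volume, $\int z=0$. This is the required identity.

**(5) Smoothness.** We use the parameter trick of [22]. Let $\tau_af=f(\cdot+a)$. Conjugating $\mathcal B$ by $\tau_a$ translates its symbol in space, so $\tau_a\mathcal B\tau_{-a}$ is smooth in $a$ in operator norm. All other coefficients above are smooth and compactly supported. It follows that the conjugates $\mathcal E_a$, $R_{s,a}$ and $F_a$ are jointly smooth in their parameters and arguments.

We have $F_a(\tau_az)=\tau_ah$. The right side is smooth in $a$, the derivative $F'(z)$ is invertible, and $a\mapsto\tau_az$ is continuous in $H^k$. By the implicit function theorem, $a\mapsto\tau_az$ is smooth near zero. Hence $\tau_aX_s=\mathcal E_a(R_{s,a}\tau_az)$ is smooth in $(s,a)$ with values in $H^k\subset C^0$. Evaluating at a point shows that $X_s(w)$ is jointly smooth. Finally, $X_s=0$ outside $\operatorname{supp}\beta$. ∎

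### A.3 Local Cancellation

We call $u$ *tame* if there are balls $S_j\uparrow\mathcal S$ such that $\int_{S_j}u_s\,ds$ converges locally uniformly on $V$ to a smooth function $U$. By Fubini's theorem, $U(w)=\int u(s,w)\,ds$ almost everywhere, $U$ is integrable, and $\int U=0$. We call $u$ *controlled* if $\mathcal S$ controls every point of $V$.

Stirrings compactly supported over disjoint shells can be applied simultaneously. Doing so preserves tameness.

**Lemma 10.** Let $u$ be tame and controlled, and let $\Omega\Subset V$ be connected and open. Let $\chi\in C_c^\infty(\Omega;[0,1])$ satisfy $\int\chi U=0$. Then some stirring compactly supported in $\mathcal S\times\Omega$ changes $U$ into $(1-\chi)U$ and leaves $u$ controlled.

*Proof.* Assume that $\chi\not\equiv0$. Let $\langle\cdot\rangle$ denote the average with weight $\chi/\int\chi$, and put $\tilde u_s=u_s-\langle u_s\rangle$. Choose disjoint finite sets $F,F'\subset\mathcal S$, each controlling $\overline\Omega$. Choose a nonnegative $\varrho\in C_c^\infty(\mathcal S)$ that is positive on $F$.

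The matrix $\Gamma_0=\int\varrho(s)\langle\tilde u_s\tilde u_s^\top\rangle\,ds$ is positive definite. Otherwise, for some $c\ne0$, the function $c\cdot u_s$ would be constant on $\{\chi>0\}$ for every $s\in F$, contradicting control.

Let $W,W'$ be disjoint unions of small balls around $F,F'$. Put
$$E=S_j\setminus\overline{W\cup W'},\qquad\Gamma=\int_E\varrho(s)\langle\tilde u_s\tilde u_s^\top\rangle\,ds,\qquad b=\int_E\tilde u_s\,ds-U.$$
Since $\langle U\rangle=0$, we have $\langle b\rangle=0$. As $j$ grows and $W,W'$ shrink, $\Gamma\to\Gamma_0$ and $b\to0$ uniformly on $\operatorname{supp}\chi$. We can therefore fix these sets so that
$$\kappa_s(w,w')=\frac{\chi(w)\chi(w')}{\int\chi}\Big(1+\varrho(s)\,\tilde u_s(w')^\top\Gamma^{-1}b(w)\Big)$$
is nonnegative. Both of its marginals are $\chi$, so it is a kernel. Moreover,
$$\int_E(P_{\kappa_s}u_s-u_s)\,ds=\chi\Big(b-\int_E\tilde u_s\,ds\Big)=-\chi U.$$

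Choose a connected open $\Omega'\Subset\Omega$ containing $\operatorname{supp}\chi$. Take $\delta$ from Lemma 9 for $W$ and $L=\overline{\Omega'}$. By Lemma 8, a stirring supported in $E\times\Omega'$ changes $U$ by $-\chi U-h$, where $h$ is supported in $\Omega'$ and $\|h\|_{C^k}<\delta$. Volume preservation gives $\int h=0$. By Lemma 9, a stirring over $W$ adds $h$ back. Neither stirring acts over $F'$, so $u$ remains controlled. ∎

### A.4 Proof of the Exact Averaging Thm. 7

The next lemma is the only place where (4) is used.

**Lemma 11.** Under the hypotheses of Theorem 7, one can apply a stirring after which $u$ is tame and controlled, and there are finite sets $Y_j\subset V$, eventually disjoint from each compact set, with
$$\max_{y\in Y_j}c\cdot U(y)>0\qquad\text{for all }c\ne0.\tag{6}$$

*Proof.* **(1) Tameness and (6).** We construct compactly supported stirrings $T^j$, closed centered cubes $B^j\uparrow V$, and open centered balls $S_j\uparrow\mathcal S$, starting from $S_0=\emptyset$. At each stage, $u$ denotes the current function. The numbers
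$$t_j=\int_{\mathcal S\setminus S_j}\int_V|u|$$
are unaffected by stirrings.

At stage $j$, choose $B^j$ of volume at least $1-2^{-j}$. Let it contain the earlier cubes, the earlier sets $Y_i$, and the projections to $V$ of the supports of the earlier stirrings. Put $C_j=\overline{S_{j-1}}\times B^j$. The stirring $T^j$ will be the identity on $C_j$.

*Choosing graphs.* Take a dense sequence $w_l\in V$ such that each $u(\cdot,w_l)$ is integrable and $w_1\notin B^j$. The supremum in (4) for $C_j$ is the increasing limit of the maxima over admissible points among $w_1,\dots,w_l$. Apply monotone convergence for each unit vector $c$, and then compactness of the unit sphere. We obtain $\mu_j>0$ and measurable maps $\gamma_1,\dots,\gamma_N:\mathcal S\to V$, with finitely many values and with graphs avoiding $C_j$, such that
$$\max_i\ c\cdot\int u(s,\gamma_i(s))\,ds>2\mu_j\qquad(|c|=1).$$
These integrals converge absolutely. Choose $S_j\supset\overline{S_{j-1}}$, of radius at least $j$, so large that $t_j<\mu_j/4$ and that restricting each integral to $S_j$ changes it by less than $\mu_j/2$.

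*Straightening the graphs.* Pick distinct points $y_1,\dots,y_N\in V\setminus B^j$, and let $Y_j$ be their set. After small generic translations, the values $\gamma_1(s),\dots,\gamma_N(s)$ are distinct for every $s$. Each of the finitely many resulting tuples is the image of $(y_1,\dots,y_N)$ under some $\phi\in G(V)$. For the tuples that occur over $S_{j-1}$, we can take $\phi\in G(V\setminus B^j)$.

Approximate the level sets of the tuple in measure by disjoint finite unions of boxes, separately in $S_{j-1}$ and in $S_j\setminus\overline{S_{j-1}}$. Insert the corresponding maps on all but a small part of these boxes. Since $u$ is bounded on the compact set involved, we can arrange that
$$\max_{y\in Y_j}\ c\cdot\int_{S_j}u(s,y)\,ds>\mu_j\qquad(|c|=1).\tag{7}$$

*Smoothing.* Choose a cutoff $\chi$ equal to one on $B^j$ and supported in a slightly larger open cube that misses $Y_j$. For $\kappa=\chi\otimes\chi/\int\chi$, the function $P_\kappa u_s$ is constant on $B^j$, with norm at most $2\int_V|u_s|$. Apply Lemma 8 in the larger cube, over $S_j\setminus\overline{S_{j-1}}$. This preserves (7) and gives
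$$\Big\|\int_{S_j\setminus S_{j-1}}u_s\,ds\Big\|_{C^j(B^j)}\le2(t_{j-1}-t_j)+2^{-j}\min\{1,\mu_1,\dots,\mu_j\}.\tag{8}$$
Let $T^j$ be the composition of the two stirrings of this stage.

*Passing to the limit.* The map $T^1\circ\cdots\circ T^{j-1}$ sends $C_j$ onto itself, and all later factors are the identity on $C_j$. The interiors of the $C_j$ exhaust $\mathcal S\times V$. So the compositions stabilize locally to a bijective local diffeomorphism, which is a stirring.

Later stages do not change $u$ on $S_j\times(B^j\cup Y_j)$, so (7) and (8) hold in the limit. By (8), $\int_{S_j}u_s\,ds$ converges locally with all derivatives, and $u$ is tame. For $y\in Y_j$, summing (8) over the later stages gives
$$\Big|U(y)-\int_{S_j}u(s,y)\,ds\Big|\le2t_j+2^{-j}\mu_j<\mu_j.$$
Together with (7), this proves (6).

**(2) Control.** Choose shells $\Omega_i$, each containing some $Y_j$, and compact sets $L_i\subset\Omega_i$ that cover $V$.

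The columns of the matrices $\nabla u_s(w)$, for $(s,w)\in\mathcal S\times\Omega_i$, span $\mathbb R^K$. Otherwise $c\cdot U$ would be constant on $\Omega_i$ for some $c\ne0$, whereas (6) makes it take both signs there. Since $SL_n$ spans $\mathbb R^{n\times n}$, the products of these matrices with elements of $SL_n$ span $\mathbb R^{K\times n}$.

By transitivity of $G(\Omega_i)$ and compactness, there are finitely many pairs $(s_l,\phi_l)\in\mathcal S\times G(\Omega_i)$ such that the matrices $\nabla(u_{s_l}\circ\phi_l)(w)$ span $\mathbb R^{K\times n}$ at every $w\in L_i$. We may perturb the $s_l$ to be distinct and to avoid any given finite set. Insert $\phi_l$ at $s_l$, using cutoffs with small disjoint supports. Then the points $s_l$ control $L_i$, and the uniform change in $U$ is as small as we wish.

Do this first for even $i$. Then do it for odd $i$, with supports that avoid the points $s_l$ used for $i\pm1$. Each shell meets finitely many $Y_j$, and (6) is an open condition for each $j$. So the changes can be made small enough to preserve (6). ∎

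*Proof of Theorem 7.* Apply Lemma 11. We claim that for each $r<\frac12$ there is $\omega\in C_c^\infty(V;[0,1])$, equal to one near $B_r$, with $\int\omega U=0$.

Take disjoint small bumps $\beta_i\in C_c^\infty(V\setminus B_r;[0,1])$ around the points of some $Y_j$. By (6), the convex hull of the vectors $\int\beta_iU$ contains a neighborhood of zero. Let $\omega'$ be a cutoff equal to one on a large cube whose interior contains $B_r$ and the supports of the bumps. Since $\int U=0$, we can arrange that $\int\omega'U$ lies in this neighborhood. Then $\omega=\omega'-\sum_i\lambda_i\beta_i$ works for suitable $\lambda_i\in[0,1]$.

Using the claim, choose radii $r_j\uparrow\frac12$ and cutoffs $\omega_j$, equal to one near $B_{r_j}$ and supported in $\operatorname{int}B_{r_{j+1}}$, with $\int\omega_jU=0$. Put $\omega_0=0$ and $\chi_j=\omega_{j+1}-\omega_j$. The $\chi_j$ form a partition of unity subordinate to the shells $\Omega_j$, and $\int\chi_jU=0$.

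Apply Lemma 10 with $\chi_j$ in all odd shells simultaneously. The function $u$ remains tame and controlled, and $U$ becomes $\sum_{j\text{ even}}\chi_jU$. These pieces lie in disjoint shells, and each has integral zero. Apply Lemma 10 again in each even shell, with a cutoff equal to one on $\operatorname{supp}\chi_j$. The resulting $U$ is identically zero. ∎

### A.5 Proof of the Characterization Thm. 2 and Prop. 1

**Theorem 2(i).** Identify $\mathbb R^n$ with $V$ through the centered Gaussian distribution function in each coordinate. Since $q$ is regular, a smooth gauge $\Psi$ maps it to $\pi\otimes\mathrm{Leb}$. If $\mathcal H=\{0\}$, take $\Phi=\Psi$.

Otherwise, let $h$ be the vector formed by a basis of $\mathcal H$, and put $u=\pi\cdot(h\circ\Psi^{-1})$. This function is smooth and integrable. Its fiber integrals vanish almost everywhere because the semantic marginals agree. Condition (T) gives (4).

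Take $T$ from Theorem 7 and put $\Phi=T^{-1}\circ\Psi$. Then $\Phi_\#q=\pi\otimes\mathrm{Leb}$. The $w$-marginal of $\Phi_\#p_e$ has density
$$\int\pi(s)\,\frac{p_e}{q}\big(\Phi^{-1}(s,w)\big)\,ds=1\quad\text{a.e.}$$
Thus $\mathcal D_\Phi p_e=q$. In the coordinates of $\mathbb R^n$, the common marginal is $\mathcal N(0,I_n)$. ∎

**Theorem 2(ii).** We have $\Phi_\#q=\pi\otimes\nu$, where $\nu$ has full support and is the $v$-marginal of every $\Phi_\#p_e$. Hence, for $h\in\mathcal H$,
$$\int\pi(s)\,h(s,\psi_s^{-1}(w))\,ds=0\qquad\text{for }\nu\text{-a.e. }w.\tag{9}$$
Let $h_C(s)$ be the supremum in (T). Let $O$ be the complement of the projection of $\Phi(C)$ to $\mathcal V$, a nonempty open set. For $w\in O$ we have $h(s,\psi_s^{-1}(w))\le h_C(s)$ for all $s$. So $\int\pi h_C\ge0$.

Suppose that equality holds. Then $h(s,\psi_s^{-1}(w))=h_C(s)$ for $\pi\otimes\nu$-almost all $(s,w)\in\mathcal S\times O$. By continuity, for almost every $s$, the function $h(s,\cdot)$ is constant on the open set $\psi_s^{-1}(O)$. If it is analytic, it is constant everywhere. The constant is zero because $\mathbb E_q[h|s]=0$. So $h=0$. ∎

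**Proposition 1.** Suppose that $\mathcal D_\Phi p=q$. The maps $\psi_s$ are monotone, with a common direction because $\mathcal S$ is connected. After a reflection they are increasing. For almost every $s$, $\psi_s$ maps $q(\cdot|s)$ to $\nu$. Hence $F_\nu$ is a homeomorphism onto $(0,1)$, and $F_\nu(\psi_s(v))=F_q(v|s)$. By continuity this holds for all $s$, which gives uniqueness. Since $\psi_s(v)\sim\nu$ under $p$, it also gives uniformity.

Conversely, take $\psi_s=F_{\mathcal N(0,1)}^{-1}\circ F_q(\cdot|s)$. ∎

### A.6 Proof of the Correlation Shift Thm. 3

We construct a regular $q$ satisfying (T). We may assume that the $p_e$ are linearly independent, since any density in their span inherits their common marginals. Put $P_c=\sum_ec_ep_e$, $\bar c=\sum_ec_e$ and $\bar p=\sum_ep_e$. The elements of $\mathcal H$ are the functions $P_c/q-\bar c$.

Choose $R_j\uparrow\infty$ with $\iint_{|v|>R_j}\bar p\le4^{-j}$. Let $\tau$ be the $n$-fold product of the density $\sum_{j\ge1}2^{-j}\mathcal N(R_j,1)$. It is smooth, positive and bounded, and gives mass at least $2^{-j-1}$ to $\{|v|>R_j\}$. For a smooth function $t\ge1$ to be chosen, put
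$$q(s,v)=\pi(s)\,t(s)^{-n}\,\tau(v/t(s)).$$
This prior is regular.

For almost every $s$, the sum $\sum_j2^j\int_{|v|>R_j}\bar p(s,v)\,dv$ is finite. Comparing tail masses gives $\liminf_{v\to\infty}\bar p/q=0$. Consequently, for every compact $C$,
$$\sup_{v:\,(s,v)\notin C}P_c/q\ge0\qquad\text{for a.e. }s.\tag{10}$$
This proves (T) when $\bar c<0$.

Now let $|c|=1$ and $\bar c\ge0$, and put $A_j=\{j<|s|<j+1\}$. The function $P_c$ is positive somewhere over $A_j$. Otherwise its fiber integrals $\bar c\,\pi(s)\ge0$ would force it to vanish there, and then everywhere by analyticity. By compactness,
$$\mu_j:=\min_{|c|=1,\ \bar c\ge0}\int_{A_j}\int P_c^+(s,v)\,\tau(v)\,dv\,ds>0.$$
Choose $t$ so that $t^n\ge\|\tau\|_\infty/\mu_j$ on $A_j$. Then $q\le\pi\mu_j$ over $A_j$, and
$$\int_{A_j}\pi(s)\sup_v\frac{P_c}{q}\,ds\ \ge\ \frac1{\mu_j}\int_{A_j}\sup_vP_c^+\,ds\ \ge\ 1.$$
A compact set projects onto only finitely many $A_j$. Together with (10), this makes the integral in (T) infinite. Theorem 2(i) completes the proof. ∎

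### A.7 Proof of the Closure Thm. 4

**(i)** One inclusion follows from (1) and lower semicontinuity of KL. For the other, use coordinates in which $p=\pi\otimes\mathrm{Leb}$ on $\mathcal S\times V$. Write $q=Lp$, so that $\int_VL_s=1$ and $\mathrm{KL}(p\|q)=-\mathbb E_p\log L$.

Replacing $L$ by $(1-\eta)L+\eta$ for small $\eta>0$, we may assume that $L\ge\eta$ and $\mathrm{KL}(p\|q)<\varepsilon$. We make three further changes. Each preserves the fiber integrals and can be made arbitrarily small in $L^1(p)$.

1. On a large compact set $S'\times B_r$, divide $L_s$ by its average over $B_r$. Set $L=1$ elsewhere. The result is at least $\eta/2$, and it converges to the original by Scheffé's lemma.
2. Mollify the compactly supported function $L-1$.
3. Add $\delta w_1$, with $0<\delta<\eta/2$.

The final $L$ is at least $\eta/4$. The logarithm is Lipschitz on this range, so the KL divergence stays below $\varepsilon$. Since $L$ extends smoothly and positively to $\mathcal S\times\overline V$, the Knothe–Rosenblatt map shows that $Lp$ is regular. On every fiber, $1/L$ tends to $1/(1\pm\delta/2)$ as $w_1\to\pm\frac12$, so (3) holds. By Theorem 2 and (1), $Lp$ is a decorrelation with $I_\Phi<\varepsilon$.

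**(ii)** By (i), it suffices to approximate $q=\mathcal D_\Phi p$ for a smooth gauge $\Phi$. After a reflection, $\Phi$ preserves orientation. It is then smoothly isotopic to the identity through gauges: deform $\psi_s$ to $\psi_0$ through $\psi_{ts}$, and use that an orientation-preserving diffeomorphism of $\mathbb R^n$ is isotopic to the identity.

Given a compact set $C$, cut off the generating vector field outside a neighborhood of the trajectories of $C$. This gives a compactly supported gauge $\Phi'$ that equals $\Phi$ on $C$. If $\nu'$ is the $v$-marginal of $\Phi'_\#p$, then
$$\mathrm{TV}(q,\mathcal D_{\Phi'}p)\le\mathrm{TV}(\Phi'_\#q,\Phi_\#q)+\mathrm{TV}(\nu,\nu')\le q(C^c)+p(C^c).$$
The right side tends to zero as $C$ grows. ∎

### A.8 Proofs for the Examples

**Corollary 5.** Under $p$ we have $v-A's\sim\mathcal N(0,\Sigma+\Delta\Delta^\top)$. So Proposition 1 gives the case $n=1$.

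Let $n\ge2$. The case $p=q$ is immediate, so assume that $p\ne q$. Then $r=p/q$ satisfies $\inf_vr<1<\sup_vr$ for almost every $s$. The function $\log r$ is quadratic in $v$, with Hessian $H=\Lambda^{-1}-\Sigma^{-1}$.

If $H$ is not positive definite, $\log r$ is concave along all lines in some direction. Removing a compact set then leaves its infimum unchanged, and the left inequality in (3) holds. If $H\succ0$, that is $\Lambda\prec\Sigma$, then $r\to\infty$ as $v\to\infty$, locally uniformly in $s$. The left inequality then fails for large $C$.

In the same way, the right inequality holds if $H$ is not negative definite. If $H\prec0$, then $r\to0$ as $v\to\infty$, and completing the square gives
$$\sup_vr=\Big(\frac{\det\Lambda}{\det\Sigma}\Big)^{1/2}\exp\Big(\tfrac12s^\top\Delta^\top(\Lambda-\Sigma)^{-1}\Delta s\Big).$$
If this is not $\pi$-integrable, the right side of (3) is infinite for every $C$. If it is integrable, that side tends to zero as $C$ grows, by dominated convergence. Integrability is equivalent to $\Delta^\top(\Lambda-\Sigma)^{-1}\Delta\prec I$, that is, to $\Lambda\succ\Sigma+\Delta\Delta^\top$. Theorem 2 gives the claim. ∎

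**Example 6.** The weak inequalities hold because $p/q=1$ for $|v|\ge1$. Suppose that $\mathcal D_\Phi p=q$. By (9) and continuity,
$$\int\pi(s)\,a(s)\,b(\psi_s^{-1}(w))\,ds=0\qquad\text{for all }w.$$
Let $Z$ be the set of $w$ such that $|\psi_s^{-1}(w)|\ge1$ whenever $|s|\le1$. It is closed, nonempty, and not all of $\mathcal V$.

For $w$ near a point of $Z$, we have $|\psi_s^{-1}(w)|>1/2$ whenever $|s|\le1$. The integrand is then nonnegative, so it vanishes, and $w\in Z$. Thus $Z$ is also open, contradicting the connectedness of $\mathcal V$. ∎
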